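# On the information carried by excursion sets of perturbed Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian field on $\mathbb R^2$, with covariance $O(\|t\|^{-\alpha})$ for some $\alpha>2$, is shifted by an unknown constant and observed through its excursion sets in a rectangle $T$. When the spectral density vanishes at the origin, the whole field reveals the shift faster than $|T|^{-1/2}$. We prove that excursion sets at finitely many or uniformly separated levels do not, provided the spectral density satisfies an Ingham-type lower bound at high frequencies. This holds even with a spectral gap at the origin. We then take all the levels in $\Delta\mathbb Z$, a Gaussian shift, and a spectral density comparable to $\min(\|\xi\|^{2b},\|\xi\|^{-2s})$ with $b>0$, $s>3$. When $T$ grows and then $\Delta\to0$, the optimal mean square error has order $\Delta^{\kappa}/|T|$ for an explicit $\kappa(b,s)>4$, up to a logarithmic factor when $s$ is a tetrahedral number. The exponent is determined by rare flat regions around critical points.

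## 1. Introduction

Measurements of a random field often come with an unknown global offset, and often only a thresholded image is kept. Di Bernardino, Estrade and Rossi (2019) model this by $f=g+\epsilon X$, where $g$ is a stationary Gaussian field and $X$ is an independent random variable. They show that the excursion area of $f$ in a window of side $N$ obeys the unperturbed central limit theorem when $N\epsilon_N\to0$, and they use the area to estimate the size of the perturbation. The area is only one feature of the image. *How much better can one do with all of it, or with more levels?*

Suppose that the spectral density $S$ of $g$ is positive and decays slowly enough. Then some function equal to $1$ on $T$ has squared Cameron–Martin norm $O(|T|)$, and even the whole field cannot detect a shift much smaller than $1/N$. Beliaev et al. (2022) use shifts of this kind to bound from below the fluctuations of component counts. Apart from a separate treatment of the random plane wave and of some degenerate fields, they assume that $S$ is bounded below near the origin.

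The model of Di Bernardino et al. (2019) also allows $S(0)=0$. Such fields are called hyperuniform, and arise for instance after high-pass filtering. For them this argument breaks down. If $S(\xi)\le C\|\xi\|^{2b}$, a smooth average of $f$ estimates the shift with error $O(N^{-1-b})$. If $S$ vanishes near the origin, the error decays faster than every power of $N$.

Ma and Torquato (2017) observed that the excursion area of a hyperuniform Gaussian field is not hyperuniform. This concerns one statistic, and leaves open whether the exact shape of the level lines retains the fast rate. For quantized correlated Gaussian data the likelihood is intractable, and the usual moment method (Stein et al., 2014) bounds the Fisher information from below, whereas we need an upper bound. Contour maps have been studied from a different viewpoint by Bolin and Lindgren (2017). We know of no earlier version of the two theorems below.

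*Main contributions.* Theorem 3.1 shows that the Fisher information about the shift, in excursion sets at separated levels, is $O(|T|)$. Besides the decay of the covariance, it needs only a lower bound on $S$ at high frequencies. Under these assumptions the area is rate-optimal among all statistics of the image. Moreover, the scale $N^{-1}$ in Theorem 3.3 of Di Bernardino et al. (2019) is the detection threshold for the entire observation (Corollary 3.1).

Theorem 4.1 determines what more levels can achieve. For the levels $\Delta\mathbb Z$, Gaussian $X$, and $S\asymp\min(\|\xi\|^{2b},\|\xi\|^{-2s})$ with $b>0$, $s>3$, the best mean square error in large windows has order $\Delta^\kappa/|T|$ for small $\Delta$. The two bounds match up to constants, except for a logarithm when $s\in\{4,10,20,\dots\}$. For $b\le2$,
$$\kappa=\min_{m\in\{2,3,\dots\}}\Big\{\frac{2s}{m}+\frac{(m-1)(m+4)}6\Big\}.\tag{1.1}$$
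This always exceeds $4$, while linear combinations of excursion areas cannot do better than $\Delta^4/|T|$ (Proposition 4.1).

Our high-frequency assumption excludes analytic fields, such as the Bargmann–Fock field, and we claim nothing about them.

*Outline of the paper.* Section 2 introduces the model and proves a general information bound. Section 3 treats a fixed set of levels, and Section 4 treats fine contour maps. Appendix A contains a sampling inequality for sets with unbounded gaps.

## 2. Information bounds for the perturbed Gaussian model

### 2.1 Definitions and preliminary notions

**Notations.** We write $B(x,\rho)$ for an open disc, $\operatorname{osc}$ for supremum minus infimum, and $\hat w(\xi)=\int e^{-it\cdot\xi}w(t)\,dt$. The window $T$ is a closed rectangle of area $|T|$, and $T\nearrow\mathbb R^2$ means $T=NT_1$ with $N\to\infty$. The *$\ell$-cells* are the half-open squares of a square tiling with side $\ell$. Sobolev's embedding and scaling give, for $\sigma>1$ and $0<\rho\le\ell$,
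$$\rho^2\sum_{\ell\text{-cells }z}\sup_z|w|^2+\int\sup_{B(x,\rho)}|w|^2\,dx\le C_\sigma\int(1+\rho\|\xi\|)^{2\sigma}|\hat w|^2\,d\xi.\tag{2.1}$$

**Definition 2.1 (Underlying field).** The field $g$ is continuous, centred, stationary and Gaussian, with unit variance. Its covariance $r(t)=\int e^{it\cdot\xi}S(\xi)\,d\xi$ is $O(\|t\|^{-\alpha})$ for some $\alpha>2$. We always assume:

**(I)** $S(\xi)\ge e^{-\omega(\|\xi\|)}$ for $\|\xi\|\ge\xi_0$, where $\omega\geq0$ is nondecreasing and $\int_1^\infty\omega(t)t^{-2}\,dt<\infty$.

In Section 4 we make the stronger assumption:

**(H)** $S(\xi)\asymp\min(\|\xi\|^{2b},\|\xi\|^{-2s})$ for some $b>0$ and $s>3$.

For example, $S=c\|\xi\|^{2b}(1+\|\xi\|^2)^{-s-b}$ satisfies (H). Multiplying it by a smooth radial cutoff that vanishes near the origin preserves (I). Both fields belong to the class of Di Bernardino et al. (2019), in which the condition $r\in\mathcal C^4$ corresponds to $s>3$.

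For a finite signed measure $\mu$, put $\|\mu\|_g^2=\operatorname{Var}\int g\,d\mu=\int|\hat\mu|^2S$. If $h$ belongs to the Cameron–Martin space $H$ of $g$, then $|\int h\,d\mu|\le\|h\|_H\|\mu\|_g$. Under (H), we also have $\int(1+\|\xi\|)^{2s}|\hat h|^2\le C\|h\|_H^2$.

**Definition 2.2 (Observation).** Let $\mathcal U\subset\mathbb R$ be nonempty and *separated*, meaning that the distances between its points are bounded below. For $f=g+\theta$, the observation is the family
$$\mathbf 1\{f(t)\ge u\},\qquad t\in T\cap\mathbb Q^2,\quad u\in\mathcal U.$$
Its law is $\nu_{\theta}$, and it generates the $\sigma$-field $\mathcal G_T$. In the perturbed model $\theta=\epsilon X$, with $X$ independent of $g$.

The maximum of $g$ over a rectangle has no atom (Ylvisaker, 1968). Hence each excursion set is almost surely the closure of its rational points, and $\mathcal G_T$ contains the full images.

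For finite $D\subset T$, let $J_D(\theta)$ be the Fisher information of the indicators with $t\in D$, and put
$$\mathcal I_T=\sup_{D,\theta}J_D(\theta).$$
For $X\sim\mathcal N(0,1)$, the smallest mean square error for estimating $\epsilon X$ is $\operatorname{mse}_T=\mathbb E\operatorname{Var}(\epsilon X\mid\mathcal G_T)$. We have
$$d_{TV}(\nu_\theta,\nu_{\theta'})\le\tfrac12|\theta-\theta'|\,\mathcal I_T^{1/2},\qquad \operatorname{mse}_T\ge(\mathcal I_T+\epsilon^{-2})^{-1}.\tag{2.2}$$
For finite $D$, these are the Cauchy–Schwarz inequality and the van Trees inequality (Gill and Levit, 1995). They pass to $\mathcal G_T$ by martingale convergence.

**Lemma 2.1 (Concentration).** *Let $B_1,\dots,B_n$ be discs of a fixed radius, centred at distinct points of a fixed lattice. Let $\Phi_j$ be a $1$-Lipschitz function of $g|_{B_j}$ for the uniform norm. Then, with $c>0$ depending only on $g$, the radius and the lattice,*
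$$\mathbb P\Big(\Big|\sum_j(\Phi_j-\mathbb E\Phi_j)\Big|>xn\Big)\le2e^{-cx^2n},\qquad x>0.$$
*Under (H), this also holds for the $\mathcal C^m$ norm with $m<s-1$, and for any centred Gaussian $\mathcal C^m$ field whose covariance is dominated by that of $g$.*

*Proof of Lemma 2.1.* For any points $t_j\in\overline{B_j}$, the matrix $(r(t_i-t_j))$ has bounded absolute row sums. Hence $\sum_j\sup_{B_j}|h|^2\le C\|h\|_H^2$ for $h\in H$. Under (H), the same bound for $\mathcal C^m$ norms follows from (2.1). A dominated covariance only increases the Cameron–Martin norm. Thus $\sum_j\Phi_j$ is $(Cn)^{1/2}$-Lipschitz along the Cameron–Martin space, and Gaussian concentration applies (Bogachev, 1998, Section 4.5). ∎

### 2.2 Thresholding compared with additive noise

Let $\psi$ be even, continuous and supported in $B(0,\rho)$, with $0\le\psi\le1$ and $\int\psi>0$. Take points $x_j$ such that the discs $B_j=B(x_j,\rho)$ are disjoint, and define the *margins*
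$$d_j=\min\Big\{1,\ \inf_{t\in B_j}\operatorname{dist}(g(t)+\theta,\mathcal U)\Big\}.$$
The next lemma says that, up to a factor $4$, thresholding loses at least as much as adding independent Gaussian bumps with amplitudes $d_j$. Writing a score as the conditional expectation of a divergence is a standard device of Malliavin calculus (Gobet, 2001). What matters here is the choice of the vector field.

**Lemma 2.2.** *For finite $D$, with the supremum taken over nonzero signed measures on $D$,*
$$J_D(\theta)\le4\,\mathbb E\sup_\mu\frac{\mu(D)^2}{\|\mu\|_g^2+\sum_jd_j^2\,(\psi*\mu)(x_j)^2}.$$

*Proof of Lemma 2.2.* The vector $Y=(g(t)+\theta)_{t\in D}$ has mean $\theta\mathbf 1$ and covariance $K$, which is invertible by (I). Let $\varphi_\theta$ be its density. Keep only those $j$ for which $B_j$ meets $D$. For $y\in\mathbb R^D$, set
$$\psi_j=(\psi(t-x_j))_{t\in D},\qquad w_j(y)=\min\Big\{1,\min_{t\in D\cap B_j}\operatorname{dist}(y_t,\mathcal U)\Big\}^2,$$
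$$W=\sum_jw_j\psi_j\psi_j^\top,\qquad\Sigma=K+W,\qquad a_j=\psi_j^\top\Sigma^{-1}\mathbf 1.$$
Consider the bounded Lipschitz vector field
$$V=K\Sigma^{-1}\mathbf 1=\mathbf 1-\sum_jw_ja_j\psi_j.$$
If $y_t\in\mathcal U$, then $w_j(y)\psi_j(t)=0$ for every $j$, so $V_t(y)=1$.

The observation tells us which box $\mathsf B$, with faces in the hyperplanes $\{y_t=u\}$, contains $Y$. The normal components of $V$ and $\mathbf 1$ agree on these faces. Therefore
$$\partial_\theta\mathbb P(Y\in\mathsf B)=-\int_{\mathsf B}\operatorname{div}(\varphi_\theta\mathbf 1)=-\int_{\mathsf B}\operatorname{div}(\varphi_\theta V)=\mathbb E[\mathbf 1_{\{Y\in \mathsf B\}}\,\delta V],$$
where $\delta V=(Y-\theta\mathbf 1)^\top K^{-1}V-\operatorname{div}V$. The score is thus a conditional expectation of $\delta V$. Jensen's inequality and Gaussian integration by parts give
$$J_D(\theta)\le\mathbb E(\delta V)^2=\mathbb E[V^\top K^{-1}V]+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).\tag{2.3}$$

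Almost everywhere, $\nabla V=-\sum_ja_jK\Sigma^{-1}\psi_j(\nabla w_j)^\top$. Since the discs are disjoint, $\nabla w_i\cdot\psi_j=0$ for $i\ne j$. The number $w_j'=\nabla w_j\cdot\psi_j$ satisfies $|w_j'|\le2\sqrt{w_j}$. With $M_{ij}=\psi_i^\top\Sigma^{-1}\psi_j$, it follows that
$$(\nabla w_i)^\top K\Sigma^{-1}\psi_j=w_i'(\delta_{ij}-w_iM_{ij}).$$
Let $\Pi_{ij}=\delta_{ij}-\sqrt{w_iw_j}\,M_{ij}$. As $W\le\Sigma$, we have $0\le\Pi\le I$, so $\sum_j\Pi_{ij}^2\le1$. Hence
$$\operatorname{tr}\big((\nabla V)^2\big)=\sum_{i,j}a_iw_i'\,a_jw_j'\,\Pi_{ij}^2\le\sum_i(a_iw_i')^2\le4\,\mathbf 1^\top\Sigma^{-1}W\Sigma^{-1}\mathbf 1.$$
Also $V^\top K^{-1}V=\mathbf 1^\top\Sigma^{-1}K\Sigma^{-1}\mathbf 1$. So (2.3) is at most $4\,\mathbb E[\mathbf 1^\top\Sigma^{-1}\mathbf 1]$. To conclude, use $\mathbf 1^\top\Sigma^{-1}\mathbf 1=\sup_\mu(\mu^\top\mathbf 1)^2/\mu^\top\Sigma\mu$ and $w_j(Y)\ge d_j^2$. ∎

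Fix $\delta\in(0,1]$ and $\ell>0$. We call an $\ell$-cell *occupied* if it contains a point $x_j$ with $d_j\ge\delta$. Let $\tau$ be the absolute constant of Lemma A.2, and put
$$\Gamma=\sum_{k\in\{2^i\tau/\ell\,:\,i\ge0\}}k\sup_{k\le\|\xi\|<2k}\frac{|\hat\psi(\xi)|}{\hat\psi(0)\sqrt{S(\xi)}}.$$

**Proposition 2.1 (General information bound).** *Suppose that, for all $\theta$, all $n\geq1$ and every square made of $(100n)^2$ $\ell$-cells,*
$$\mathbb P(\text{fewer than half of its cells are occupied})\le C_*e^{-c_*n^2}.\tag{2.4}$$
*If the sides of $T$ are at least $\ell+\rho$, then, with $C$ depending only on $C_*$ and $c_*$,*
$$\mathcal I_T\le C|T|\,\ell^2\big(\delta^{-2}\hat\psi(0)^{-2}+\Gamma^2\big).$$

*Proof of Proposition 2.1.* We may assume $\Gamma<\infty$. In each occupied cell choose one $x_j$ with $d_j\ge\delta$, and call the resulting set $\mathcal Y$. For $\mu$ carried by $D$, put $v=\psi*\mu/\hat\psi(0)$. Then $\int v=\mu(D)$, and $v$ is supported in a deterministic family $\Lambda$ of at most $C|T|/\ell^2$ cells. Moreover,
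$$\sum_{y\in\mathcal Y}v(y)^2\le\delta^{-2}\hat\psi(0)^{-2}\sum_jd_j^2(\psi*\mu)(x_j)^2.$$
Split the function $v_{\rm hi}$ of Lemma A.2 over the frequency annuli $k\le\|\xi\|<2k$. Apply (2.1) at scale $\tau/k$ to each piece, and then Minkowski's inequality. This gives
$$\sum_z\sup_z|v_{\rm hi}|^2\le C\Gamma^2\|\mu\|_g^2.$$
By Lemma A.2, the supremum in Lemma 2.2 is therefore at most
$$C\ell^4\big(\delta^{-2}\hat\psi(0)^{-2}+\Gamma^2\big)\sum_{z\in\Lambda}A^{n(z)}.$$
Finally, (2.4) gives $\mathbb E A^{n(z)}\le A+C_*\sum_nA^{n+1}e^{-c_*n^2}<\infty$. ∎

## 3. Asymptotics for fixed levels and $T\nearrow\mathbb R^2$

**Theorem 3.1 (No fast rate from excursion sets).** *Let $g$ be as in Definition 2.1, with (I), and let $\mathcal U$ be separated. There is $C=C(g,\mathcal U)$ such that $\mathcal I_T\le C|T|$ for every rectangle $T$ with sides at least $1$.*

*Proof of Theorem 3.1.* Choose $\ell\le1/2$ with $\tau/\ell\ge\xi_0$, and let the $x_j$ be the centres of the $\ell$-cells. Since $\mathcal U$ is separated, there is $\delta\le1/2$ such that
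$$\mathbb P(\operatorname{dist}(g(0)+\theta,\mathcal U)\le3\delta)\le1/8\quad\text{for all }\theta.$$
Next choose $\rho<\ell/2$ with $\mathbb P(\operatorname{osc}_{B(0,\rho)}g>\delta)\le1/8$. The variables $\min\{1,(d_j/\delta-1)_+\}$ are $\delta^{-1}$-Lipschitz, have mean at least $3/4$, and vanish unless $d_j\ge\delta$. Thus Lemma 2.1 gives (2.4).

It remains to choose $\psi$ with $\Gamma<\infty$. We use the classical construction of Ingham (1934). Put $\tilde\omega(t)=\omega(2t)+3\log(1+t)$ and $t_i=\inf\{t:\tilde\omega(t)\ge i\}$. By (I), $\sum_{i\ge i_0}1/t_i\to0$ as $i_0\to\infty$. Let $\psi_1$ be the density of $\sum_{i\ge i_0}eU_i/t_i$, where the $U_i$ are independent and uniform on $[-1,1]$. Then
$$|\hat\psi_1(t)|\le\prod_{i\ge i_0}\min\{1,t_i/(e|t|)\}\le Ce^{-\tilde\omega(|t|)}.$$
For large $i_0$, a multiple $\psi$ of $\psi_1\otimes\psi_1$ is admissible in Section 2.2. It satisfies $|\hat\psi(\xi)|\le C(1+\|\xi\|)^{-3}e^{-\omega(\|\xi\|)}$. By (I), $\Gamma<\infty$, and Proposition 2.1 applies. ∎

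**Corollary 3.1 (Optimal rate and detection threshold).** *Under the assumptions of Theorem 3.1, the following hold for some $c,C>0$.*

*(i) For every $\theta_0$ and every $\mathcal G_T$-measurable $\hat\theta$, one of the two values $\theta\in\{\theta_0,\theta_0+2c|T|^{-1/2}\}$ satisfies*
$$\nu_\theta\big(|\hat\theta-\theta|\ge c|T|^{-1/2}\big)\ge1/4.$$

*(ii) If $\mathbb E|X|<\infty$, the observations from $g+\epsilon X$ and from $g$ are at total variation distance at most $C\epsilon\,\mathbb E|X|\,|T|^{1/2}$. For $T=NT_1$, this distance tends to $0$ if $N\epsilon_N\to0$. It tends to $1$ if $N\epsilon_N\to\infty$ and $\mathbb P(X=0)=0$.*

*Proof of Corollary 3.1.* Item (i) and the bound in (ii) follow from Theorem 3.1 and (2.2), using convexity of total variation for (ii).

For the last assertion, fix $u\in\mathcal U$ and let $\Psi$ be the standard Gaussian tail. The covariance of two excursion indicators at distance $t$ is at most $|r(t)|$ in absolute value. Hence the normalized excursion area has mean $\Psi(u-\theta)$ and variance at most $C/|T|$, uniformly in $\theta$. Also $|\Psi(u-\theta)-\Psi(u)|\ge c\min(1,|\theta|)$. Choose $\eta_N$ with $N^{-1}\ll\eta_N\ll\min(1,\epsilon_N)$. The test that rejects when the normalized area differs from $\Psi(u)$ by more than $\eta_N$ has both error probabilities tending to $0$. ∎

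**Remark 1.** The same variance bound shows that inverting $\Psi$ at the normalized area attains the rate in (i). Proposition 4.1(ii) of Di Bernardino et al. (2019) is proved in the regime $N\epsilon_N\to0$. Under (I), no statistic of the excursion sets can detect the perturbation in that regime. For a field with a spectral gap, the unthresholded field detects it as soon as $\epsilon_N$ exceeds some negative power of $N$.

## 4. Inference for the perturbation from a fine contour map

Throughout this section, (H) holds and $\mathcal U=\Delta\mathbb Z$ with $\Delta$ small. Constants do not depend on $\Delta$ unless we say so.

### 4.1 The optimal exponent

For $a>0$, define
$$p(a)=\sum_{k\ge1}(k+1)(1-ka)_+,\qquad q(a)=p(a)-2a,\qquad F(a)=2sa+p(a),$$
and set
$$\kappa=\kappa(b,s)=\min_{0<a\le1/2}\max\{F(a),\,b\,q(a)\}.\tag{4.1}$$

**Theorem 4.1 (Optimal error for a contour map).** *Let $g$ be as in Definition 2.1, with (H). Let $X\sim\mathcal N(0,1)$ and fix $\epsilon>0$. There are $c,C,\Delta_0>0$, depending only on $g$, with the following property. For $\Delta<\Delta_0$, all limit points of $|T|\operatorname{mse}_T$ and of $|T|/\mathcal I_T$ as $T\nearrow\mathbb R^2$ lie in*
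$$[\,c\Delta^\kappa,\ C\Delta^\kappa L_\Delta\,].$$
*Here $L_\Delta=\log(1/\Delta)$ if $s=\binom{j+2}3$ for some integer $j$, and $L_\Delta=1$ otherwise.*

**Discussion on the exponent.** The function $q$ decreases from $+\infty$ to $0$ on $(0,1/2]$. The function $F$ is convex and piecewise linear, with slope $2\big(s-\binom{j+2}3\big)$ on $(1/(j+1),1/j)$. Define $m_0\ge2$ by
$$\binom{m_0+1}3<s\le\binom{m_0+2}3.$$
Since $s>3$, we have $m_0<s-1$. The minimum of $F$ is attained at $1/m_0$, so (4.1) has a minimizer in $[1/m_0,1/2]$. Moreover $4<F(1/m_0)\le\kappa\le s+1$.

Summation gives $p(1/m)=(m-1)(m+4)/6$. Also
$$m_0\,q(1/m_0)=\frac{(m_0-2)(m_0+2)(m_0+3)}6\le2\binom{m_0+1}3+2\le 2(s+1).$$
This says that $2q(1/m_0)\le F(1/m_0)$, which proves (1.1) for $b\le2$. The first values are:

| Range of $s$ | $(3,4]$ | $[4,10]$ | $[10,20]$ | $[20,35]$ |
|---|---|---|---|---|
| $\kappa$ for $b\le2$ | $s+1$ | $(2s+7)/3$ | $s/2+4$ | $2s/5+6$ |

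Heuristically, typical contour lines are a distance $\Delta$ apart, which would suggest the exponent $2s$. However, a disc of radius $\Delta^a$ contains no contour with probability about $\Delta^{p(a)}$, because $k+1$ derivatives of order $k$ must be small whenever $ka<1$. Such discs contribute $\Delta^{F(a)}$. They are a distance $\Delta^{-q(a)/2}$ apart, and the spectral density at the reciprocal frequency is $\Delta^{bq(a)}$. The value $a=1/2$ corresponds to ordinary critical points, and smaller values to nearly degenerate ones. A similar competition between singularities produces the twinkling exponents of Berry (1977).

By (2.2), Theorem 4.1 follows from the two estimates
$$\limsup\frac{\mathcal I_T}{|T|}\le C\Delta^{-\kappa},\qquad\limsup|T|\operatorname{mse}_T\le C\Delta^\kappa L_\Delta.\tag{4.2}$$

### 4.2 Flat discs limit the information

Fix a minimizer $a\in[1/m_0,1/2]$ of (4.1). Put $m=\lceil1/a\rceil$ and $\varrho=\Delta^a$. Then $2\le m<s-1$, the paths of $g$ are $\mathcal C^m$, and $\varrho^m\le\Delta<\varrho^{m-1}$.

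**Lemma 4.1 (Existence of a flat disc).** *Fix $M,c_1>0$. Let $G$ be deterministic, with all derivatives of order at most $m$ continuous and bounded by $M$ on $B(0,1/4)$. Let*
$$w(x)=G(x)+c_1\sum_{|\beta|\le m}\zeta_\beta x^\beta,$$
*where the $\zeta_\beta$ are independent standard Gaussians. There is $c_2\in(0,1/2)$, independent of $G$ and $\theta$, such that the following holds for small $\Delta$. With probability at least $c_2\Delta^{q(a)}$, some $x\in\varrho\mathbb Z^2\cap B(0,1/8)$ satisfies*
$$\operatorname{dist}(w+\theta,\Delta\mathbb Z)\ge\Delta/8\quad\text{on }B(x,c_2\varrho).$$

*Proof of Lemma 4.1.* Put $\eta=\Delta/\varrho^{m-1}$ and $M'=8M+4$. Let $e_\beta=1$ if $\beta_1\beta_2=0$, and $e_\beta=0$ otherwise. For a grid point $x$, let $\mathcal E_x$ be the event that

- $|w(x)|\le1$ and $\operatorname{dist}(w(x)+\theta,\Delta\mathbb Z)\ge\Delta/4$;
- $|\partial^\beta w(x)|\le\Delta\varrho^{-|\beta|}$ for $1\le|\beta|\le m-2$;
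- $|\partial^\beta w(x)-\eta e_\beta|\le\eta/100$ for $|\beta|=m-1$;
- $|\partial^\beta w(x)-M'e_\beta|\le1$ for $|\beta|=m$.

The $m$-jet of $w$ at $x$ has a Gaussian density that is bounded below on bounded sets, uniformly in $x$ and $G$. Hence
$$\mathbb P(\mathcal E_x)\ge c\prod_{k=1}^{m-1}(\Delta/\varrho^k)^{k+1}=c\Delta^{p(a)}.$$
On $\mathcal E_x$, the derivatives of order $m$ stay within $2M+1=M'/4$ of $M'e_\beta$ throughout $B(0,1/4)$. Taylor's formula then gives $|w-w(x)|\le\Delta/8$ on $B(x,c_2\varrho)$, for $c_2$ small.

We now show that few of these events can occur together. Suppose that, on a segment $[x,y]$, all derivatives of some order $k\ge2$ are within $\gamma/4$ of $\gamma e_\beta$. The Jacobian of $\Phi_k=(\partial_1^{k-1}w,\partial_2^{k-1}w)$ then differs from $\gamma I$ by at most $\gamma/4$ in each entry. Therefore
$$|\Phi_k(x)-\Phi_k(y)|_\infty\ge\gamma|x-y|_\infty/2.\tag{4.3}$$

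Assume that $\mathcal E_x$ and $\mathcal E_y$ both occur. Applying (4.3) with $k=m$ and $\gamma=M'$ gives $|x-y|_\infty\le\eta/(25M')$.

If $m=2$, then $\eta=\varrho$, so $x=y$. If $m\ge3$, the derivatives of order $m-1$ vary by at most $\eta/10$ on $[x,y]$. We may then apply (4.3) with $k=m-1$ and $\gamma=\eta$, and obtain
$$|x-y|_\infty\le4\Delta\varrho^{2-m}/\eta=4\varrho.$$
In both cases at most $81$ events occur simultaneously. There are at least $c\varrho^{-2}$ grid points, so the union has probability at least $c\varrho^{-2}\Delta^{p(a)}=c\Delta^{q(a)}$. ∎

*Proof of the first estimate in (4.2).* We begin by extracting independent local polynomials from $g$. Let $\chi$ be smooth, supported in $B(0,1/2)$, and equal to $1$ on $B(0,1/3)$. Let $\mathcal L$ be the Laplacian and fix an integer $j\ge b/2$. For $|\beta|\le m$, choose a polynomial $R_\beta$ with $\mathcal L^jR_\beta=x^\beta$, and put $\phi_\beta=c_1\mathcal L^j(\chi R_\beta)$.

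By (H), $(1+\|\xi\|)^4|\hat\phi_\beta|^2\le Cc_1^2S$. For $c_1$ small, (2.1) therefore gives
$$\sum_{z\in\mathbb Z^2}\sum_\beta\Big(\int\phi_\beta(t-z)\,d\mu(t)\Big)^2\le\|\mu\|_g^2$$
for all finitely supported $\mu$. Thus we can realize $g$ as
$$g=g_1+\sum_{z,\beta}\zeta_{z,\beta}\,\phi_\beta(\cdot-z),$$
with independent standard Gaussians $\zeta_{z,\beta}$ and an independent Gaussian field $g_1$. The field $g_1$ is $\mathcal C^m$ and $\mathbb Z^2$-stationary, and its covariance is dominated by that of $g$.

Let $M_z$ be the $\mathcal C^m$ norm of $g_1$ on $B(z,1/4)$. Choose $M$ with $\mathbb P(M_z\le M-1)\ge0.95$, and call $z$ *tame* if $M_z\le M$. Apply Lemma 2.1 to $\min\{1,(M-M_z)_+\}$. In any set of $n'$ sites, at least $90\%$ are tame, except with probability $2e^{-cn'}$.

We use Proposition 2.1 with the points $z+x$, where $z\in\mathbb Z^2$ and $x\in\varrho\mathbb Z^2\cap B(0,1/8)$. We take
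$$\rho=c_2\varrho,\qquad\delta=\Delta/8,\qquad\ell=\lceil C_2\Delta^{-q(a)/2}\rceil,\qquad\psi=\psi_0(\cdot/\rho),$$
where $\psi_0$ is a fixed smooth bump. The $\ell$-cells are unions of the unit squares centred on $\mathbb Z^2$.

Given $g_1$, different $\ell$-cells are occupied independently. By Lemma 4.1, for $C_2$ large, a cell in which at least half of the sites are tame is occupied with conditional probability at least $0.9$. If $90\%$ of the sites of a square are tame, then at least $80\%$ of its cells are of this kind. Since $0.8\times0.9>1/2$, Hoeffding's inequality proves (2.4), with constants independent of $\Delta$.

By (H) and the rapid decay of $\hat\psi_0$, summing over the dyadic values of $k$ gives
$$\Gamma\le C\sum_{k\le1}k^{1-b}+C\sum_{k>1}k^{1+s}(1+\rho k)^{-s-2}\le C\big(\ell^{b-1}+\log(2\ell)+\varrho^{-1-s}\big).$$
Here $\log(2\ell)\le C/\varrho$. Since $\Delta\ge\varrho^{s-1}$, we also have
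$$\delta^{-2}\hat\psi(0)^{-2}\le C\Delta^{-2}\varrho^{-4}\le C\varrho^{-2s-2}.$$
Proposition 2.1 now yields, for large $T$,
$$\mathcal I_T/|T|\le C\big(\ell^{2b}+\ell^2\varrho^{-2s-2}\big)\le C\big(\Delta^{-bq(a)}+\Delta^{-F(a)}\big)\le C\Delta^{-\kappa}.\qquad∎$$

### 4.3 The posterior mean attains the bound

Let $f=g+\epsilon X$ with $X\sim\mathcal N(0,1)$. Let $Z$ be the set of $t\in T$ that are, for some $u\in\mathcal U$, limits both of rational points of $T$ where $f\ge u$ and of rational points of $T$ where $f<u$. Every continuous function producing the same observation equals $u$ at such a point. By connectedness, every disc in $T$ on which $\operatorname{osc}g>\Delta$ meets $Z$.

Although $Z$ depends on the field, the next lemma lets us treat it as a deterministic design.

**Lemma 4.2.** *Almost surely,*
$$\operatorname{Var}(\epsilon X\mid\mathcal G_T)\le\sigma^2(Z):=\inf\{\|\mu\|_g^2:\ \mu\text{ finitely supported in }Z,\ \mu(Z)=1\},$$
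*where $\|\mu\|_g^2=\int|\hat\mu|^2S$ is computed with $\mu$ held fixed.*

*Proof of Lemma 4.2.* Conditioning a Gaussian vector on a convex set of positive probability does not increase the variance of any linear functional (Brascamp and Lieb, 1976, Theorem 5.1). Observing finitely many points is a conditioning of this kind. By martingale convergence,
$$\operatorname{Var}\Big(\int g\,d\mu\ \Big|\ \mathcal G_T\Big)\le\|\mu\|_g^2$$
holds almost surely, simultaneously for all finitely supported $\mu$ with rational atoms and weights.

Fix a regular conditional law of $(g,X)$, and write the variance as half the mean squared difference of two independent copies. Continuity of paths and Fatou's lemma then extend the inequality to all finitely supported $\mu$. If $\mu$ is carried by $Z$ and has mass $1$, then $\epsilon X=\int f\,d\mu-\int g\,d\mu$. The first term is constant under the conditional law. ∎

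Define $a_0\in(0,1/2)$ by $bq(a_0)=\kappa$. By (4.1), and because $F$ increases on $[1/2,\infty)$,
$$F\ge\kappa\quad\text{on }[a_0,\infty).\tag{4.4}$$

**Lemma 4.3 (Flat discs are rare).** *Fix $\gamma\in(0,1)$. For all $a\ge a_0$,*
$$\mathbb P\big(\operatorname{osc}_{B(0,\gamma\Delta^a)}g\le2\Delta\big)\le C\Delta^{p(a)}.$$

*Proof of Lemma 4.3.* Let $k_0=\lceil1/a_0\rceil$ and $\eta=\gamma\Delta^a/(2k_0)$. Consider the forward difference quotients of $g$ at $0$, with step $\eta$ and multi-indices $1\le|\beta|\le k_0$. The variance of a linear combination with coefficients $c_\beta$ is at least
$$c\int_{1\le\|\xi\|\le2}\Big|\sum_\beta c_\beta\prod_{j=1}^2\Big(\frac{e^{i\eta\xi_j}-1}\eta\Big)^{\beta_j}\Big|^2d\xi.$$
This quadratic form is positive definite and continuous in $\eta\in[0,1]$, including at $\eta=0$. So every subfamily of the quotients has a uniformly bounded density. On the event in question, the $k+1$ quotients of order $k$ are $O(\Delta^{1-ka})$. Use those with $ka<1$. ∎

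The remaining argument is a Sobolev bound for functions with scattered zeros, in the spirit of Narcowich et al. (2005). That an integral of the local gap size controls such errors was shown by Krieg and Sonnleitner (2024). The maximal function below is of the type studied by DeVore and Sharpley (1984).

*Proof of the second estimate in (4.2).*

*Step 1: a local scale.* Let $n=\lfloor s\rfloor+1$. By equivalence of norms on polynomials, there is $\gamma\in(0,1/10)$ such that
$$\sup_{B(x,\rho)}|P|\le2\sup_{Z'}|P|$$
whenever $\deg P<n$ and $Z'$ is a $4\gamma\rho$-dense subset of $B(x,\rho)$.

The *$\rho$-test discs* are the discs $B(y,\gamma\rho)$ with $y\in\gamma\rho\mathbb Z^2$. A test disc is *flat* if $\operatorname{osc}g\le\Delta$ on it. Put $\rho_0=\Delta^{a_0}$. Let $R(x)$ be the smallest $\rho\in\{2^{-i}\rho_0:i\ge0\}$ for which $B(x,\rho)$ contains no flat $\rho$-test disc, with $R(x)=\infty$ if there is none. Continuity of $g$ gives $R(x)>0$. If $B(x,R(x))\subset T$, then $Z\cap B(x,R(x))$ is $4\gamma R(x)$-dense in this disc.

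If $R(x)=\rho$, one of a bounded number of $(\rho/2)$-test discs is flat. With $a_i=a_0+i\log2/\log(1/\Delta)$, Lemma 4.3 gives
$$\mathbb E\big[R(x)^{2s};\,R(x)<\infty\big]\le C\sum_{i\ge1}\Delta^{F(a_i)}\le C\Delta^\kappa L_\Delta.\tag{4.5}$$
For the last inequality, use (4.4) and note that $F$ has finitely many linear pieces on $[a_0,\infty)$. A piece with nonzero slope contributes a geometric series. A piece with zero slope exists only if $s=\binom{j+2}3$, and it contributes $O(\log(1/\Delta))$ terms.

*Step 2: approximation of Cameron–Martin functions.* For $h\in H$, put
$$E_\rho(x)=\inf_{\deg P<n}\ \sup_{B(x,\rho)}|h-P|,\qquad h^\sharp=\sup_{i\ge0}\,(2^{-i}\rho_0)^{-s}E_{2^{-i}\rho_0}.$$
Split $h$ at frequency $1/\rho$, and use Taylor's formula on the low-frequency part. Applying (2.1) with $\sigma=2$ to both parts gives
$$\int E_\rho^2\,dx\le C\int\min\{(\rho\|\xi\|)^{2n},(\rho\|\xi\|)^4\}\,|\hat h|^2\,d\xi.$$
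Multiply by $\rho^{-2s}$ and sum over dyadic $\rho$. Since $2<s<n$, we obtain $\|h^\sharp\|_{L^2}\le C\|h\|_H$. If $h=1$ on $Z$ and $B(x,R(x))\subset T$, the choice of $\gamma$, applied to $P-1$, gives
$$|1-h(x)|\le3E_{R(x)}(x)\le3R(x)^sh^\sharp(x).\tag{4.6}$$

*Step 3: removal of the largest flat discs.* Let $\mathcal N$ be the set of centres in $T$ of flat $\rho_0$-test discs. The indicator of flatness is at most $\min\{1,(2-\Delta^{-1}\operatorname{osc}g)_+\}$. By Lemmas 4.3 and 2.1, for large $T$ the event
$$\mathcal A=\{\#\mathcal N\le C_3|T|\Delta^{q(a_0)}\}$$
has probability at least $1-2e^{-c(\Delta)|T|}$. The constant $C_3$ does not depend on $\Delta$.

Put $\ell=c_3\Delta^{-q(a_0)/2}$, where $9\pi c_3^2C_3=1/4$. For small $\Delta$ we have $\ell\ge1$. Let $\Omega$ be the set of points of $T$ at distance more than $3\ell$ from $\mathcal N\cup\partial T$. On $\mathcal A$, for large $T$, we have $|\Omega|\ge|T|/2$.

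Let $\chi$ be a smooth probability density supported in $B(0,1)$, and set $\phi=\mathbf 1_\Omega*\ell^{-2}\chi(\cdot/\ell)$. Then $0\le\phi\le1$ and $\int\phi\ge|T|/2$. On the support of $\phi$ we have $R(x)\le\rho_0$ and $B(x,\rho_0)\subset T$. By (H) and Plancherel's identity,
$$\|\phi\|_g^2\le C|T|\sup_\xi\|\xi\|^{2b}|\hat\chi(\ell\xi)|^2\le C|T|\ell^{-2b}\le C|T|\Delta^\kappa.\tag{4.7}$$

*Step 4: conclusion.* On $\mathcal A$ the set $Z$ is nonempty. Fix a realization in $\mathcal A$ with $\sigma(Z)>0$. On finitely supported measures in $Z$, the functional $\mu\mapsto\mu(Z)$ has norm $1/\sigma(Z)$ for $\|\cdot\|_g$. The Riesz theorem gives $h\in H$ with $h=1$ on $Z$ and $\|h\|_H=1/\sigma(Z)$. By (4.6),
$$\frac{|T|}2\le\int\phi h+\int\phi\,|1-h|\le\frac1{\sigma(Z)}\Big(\|\phi\|_g+C\Big(\int_TR^{2s}\mathbf 1_{\{R<\infty\}}\Big)^{1/2}\Big).$$
Together with (4.7) and Lemma 4.2, this shows that, on $\mathcal A$,
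$$|T|\operatorname{Var}(\epsilon X\mid\mathcal G_T)\le C\Delta^\kappa+\frac C{|T|}\int_TR^{2s}\mathbf 1_{\{R<\infty\}}.$$
The same bound is trivial if $\sigma(Z)=0$. Take expectations and use (4.5). By Cauchy–Schwarz, the complement of $\mathcal A$ contributes at most $C\epsilon^2|T|\,\mathbb P(\mathcal A^c)^{1/2}$, which tends to $0$. This proves (4.2), and hence Theorem 4.1. ∎

### 4.4 Comparison with excursion areas

A linear combination of the excursion areas at the levels $\Delta\mathbb Z$ has the form $\int_Tw(f)$, where $w$ is constant on each interval $[k\Delta,(k+1)\Delta)$. We normalize $w$ so that its mean responds to the shift with unit slope, that is,
$$\mathbb E[g(0)\,w(g(0)+\theta)]=1.$$

**Proposition 4.1.** *Assume (H) and $\Delta\le1$. For every $\theta$ and every such $w$ with $\mathbb E\,w(g(0)+\theta)^2<\infty$,*
$$\lim_{T\nearrow\mathbb R^2}|T|^{-1}\operatorname{Var}\int_Tw(g+\theta)\ge c\Delta^4,$$
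*where $c>0$ depends only on $g$.*

*Proof of Proposition 4.1.* Let $w_n$ be the orthonormal Hermite coefficients of $w(\cdot+\theta)$, so that $w_1=1$. The limit equals $\sum_{n\ge1}w_n^2\int r^n$. For $n\ge2$, the integral $\int r^n=(2\pi)^2S^{*n}(0)$ is positive. Moreover $r(t)\ge1-C\|t\|^2$, and $|r|$ is bounded away from $1$ outside any neighbourhood of $0$. Hence $\int r^n\ge c/n$ for $n\geq 2$, while $\int r\ge0$.

Choose $x_0\in[0,\Delta)$ with $x_0+\theta\in\Delta\mathbb Z$, and put $k=\lfloor1/\Delta\rfloor$. With $\varphi$ the standard Gaussian density, define
$$\zeta(x)=\frac{\sin(2\pi(x-x_0)/\Delta)}{\varphi(x)}\,\mathbf 1_{[x_0,\,x_0+k\Delta]}(x).$$
In Gaussian $L^2$, this function is orthogonal to the constants and to $w(\cdot+\theta)$. Its Hermite coefficients satisfy
$$|\zeta_1|=\frac{k\Delta^2}{2\pi}\ge\frac\Delta{4\pi},\qquad\sum_nn\zeta_n^2=\int(\zeta')^2\varphi\le C\Delta^{-2}.$$
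Since $\zeta_1=-\sum_{n\ge2}w_n\zeta_n$, Cauchy–Schwarz gives $\sum_{n\ge2}w_n^2/n\ge c\Delta^4$. ∎

Thus, under (H), the area has the optimal dependence on the window, but no linear combination of areas has the optimal dependence on the spacing of the levels.

## Appendix A. A sampling inequality for sets with unbounded gaps

The first lemma is a special case of the discrete Remez inequality of Yomdin (2011). The second adapts the polynomial approach of Kovrijkine (2001) to the Logvinenko–Sereda theorem, with a degree that varies from cell to cell.

**Lemma A.1.** *Let $Q$ be a square made of $(100n)^2$ unit cells, and let $\mathcal Y\subset Q$ meet at least half of them. Every real polynomial $P$ of degree at most $n$ satisfies $\sup_Q|P|\le32^n\sup_{\mathcal Y}|P|$.*

*Proof of Lemma A.1.* Take $t>\sup_{\mathcal Y}|P|$ such that the set $\{P^2=t^2\}$ contains none of the grid lines of $Q$. This excludes finitely many $t$. The set meets these lines in at most $4n(100n+1)$ points, and it has at most $8n^2$ connected components (Milnor, 1964). It therefore meets at most $1624n^2$ closed cells, which is less than a quarter of them.

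Consequently $|P|<t$ on at least a quarter of the cells. The inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|P|\le(8|Q|/|E|)^n\sup_E|P|$ for every $E\subset Q$ of positive measure. Apply it, and let $t$ decrease to $\sup_{\mathcal Y}|P|$. ∎

Let $\mathcal Y$ have at most one point in each $\ell$-cell. Let $Q(z,n)$ be the square of $(100n)^2$ cells whose lower left cell is $z$. Let $n(z)$ be the least $n\ge1$ such that $\mathcal Y$ meets at least half of the cells of $Q(z,n)$, and assume that it is finite.

Fix an even Schwartz function $\vartheta$ with $0\le\hat\vartheta\le1$, such that $\hat\vartheta=1$ on $B(0,1)$ and $\hat\vartheta=0$ outside $B(0,2)$. Define $\hat v_{\rm lo}(\xi)=\hat\vartheta(\ell\xi/\tau)\hat v(\xi)$ and $v_{\rm hi}=v-v_{\rm lo}$.

**Lemma A.2.** *There are absolute constants $\tau\in(0,1)$, $A$ and $C$ such that every continuous $v$ supported in a finite family $\Lambda$ of $\ell$-cells satisfies*
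$$\|v\|_{L^1}^2\le C\ell^4\Big(\sum_{z\in\Lambda}A^{n(z)}\Big)\Big(\sum_{y\in\mathcal Y}v(y)^2+\sum_z\sup_z|v_{\rm hi}|^2\Big).$$

*Proof of Lemma A.2.* By scaling we may take $\ell=1$. Put
$$D(z,n)=\max_{|\beta|=n}\ \sup_{Q(z,n)}|\partial^\beta v_{\rm lo}|.$$
On $Q(z,n)$, the function $v_{\rm lo}$ differs from a Taylor polynomial of degree $n-1$ by at most
$$\frac{(200n)^n}{n!}D(z,n)\le(200e)^nD(z,n).$$
With $n=n(z)$, Lemma A.1 therefore gives
$$\sup_z|v_{\rm lo}|\le32^n\max_{\mathcal Y\cap Q(z,n)}|v_{\rm lo}|+C_1^nD(z,n).$$

Integration by parts in frequency shows that $|\partial^\beta\vartheta(x)|\le C_2^n(1+\|x\|)^{-4}$ for $|\beta|=n\ge1$. Since $v_{\rm lo}=v*\tau^2\vartheta(\tau\,\cdot)$, it follows that
$$\sum_zD(z,n)\le Cn^2(C_2\tau)^n\|v\|_{L^1}.$$
Choose $\tau$ so small that $\sum_{n\ge1}C_1^n\sum_zD(z,n)\le\frac12\|v\|_{L^1}$. Summing over $z\in\Lambda$ and absorbing this term, we get
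$$\tfrac12\|v\|_{L^1}\le\sum_{z\in\Lambda}32^{n(z)}\max_{\mathcal Y\cap Q(z,n(z))}|v_{\rm lo}|+\sum_{z\in\Lambda}\sup_z|v_{\rm hi}|.$$

Apply Cauchy–Schwarz with $A=2\cdot32^2$. Each point lies in $(100n)^2$ of the squares $Q(z,n)$, so
$$\sum_z2^{-n(z)}\max_{\mathcal Y\cap Q(z,n(z))}|v_{\rm lo}|^2\le\sum_{n\ge1}2^{-n}(100n)^2\sum_{y\in\mathcal Y}v_{\rm lo}(y)^2.$$
Finally, $\sum_{\mathcal Y}v_{\rm lo}^2\le2\sum_{\mathcal Y}v^2+2\sum_z\sup_z|v_{\rm hi}|^2$. ∎
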